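# Guaranteed Pairwise Stability Is Undecidable in Many-to-Many Matching Markets with Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which preferences can be added to the substitutable domain without losing the guarantee that a pairwise stable allocation exists. The setting is unitary many-to-many matching with contracts, with strict preferences and one domain common to both sides of the market. We show that no algorithm decides whether a given preference can be added. This remains true when the number of contracts available to each doctor–hospital pair is bounded by a suitable constant. Hence, no decidable condition characterizes these preferences, and pseudo-substitutability in particular does not. Moreover, we construct one preference that can be added, but such that no maximal domain containing it and the substitutable preferences is decidable, or even recursively enumerable.

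*JEL classification:* C62, C78, D47.

*Keywords:* Many-to-many matching with contracts; pairwise stability; maximal domains; substitutability; undecidability.

## 1 Introduction

In this paper, we ask which preferences are compatible with a guarantee of pairwise stability in many-to-many matching markets with contracts. Our main contribution is to show that no algorithm can answer this question.

Doctors and hospitals may each have several partners. Each pair may choose among several contracts, but signs at most one. An allocation is pairwise stable if nobody wishes to drop a contract and no pair wishes to sign a new one. Such allocations exist when preferences are substitutable and may fail to exist otherwise. It is therefore natural to look for the exact boundary of the guarantee.

Call a preference *safe* if a pairwise stable allocation exists in every market in which each agent, on either side, has a substitutable preference or a copy of the given one. The safe preferences are exactly those that belong to some maximal domain containing the substitutable one. Guiñazú, Juarez, Manasero, Neme and Oviedo (2026) introduce pseudo-substitutable preferences and show that they are safe. They also claim that these preferences form a maximal domain, which would make pseudo-substitutability a finite test for safety.

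Our first theorem shows that there is no such test: safety is undecidable. Thus, their maximality claim is false, and no other decidable condition can characterize safety. It also follows that the smallest market exposing an unsafe preference can be larger than any computable bound.

One might still hope to describe a convenient maximal domain around each safe preference. Our second theorem rules this out. We construct a safe preference $P^*$ such that every maximal domain containing $P^*$ and the substitutable preferences is undecidable. Any decidable condition that admits these preferences and guarantees stability can therefore be weakened further without losing the guarantee.

The key idea is that the terms of a contract can carry information. We design agents who resemble the cells in the record of a computation. If they are assembled into a market in any incorrect way, a stable allocation can exploit the defect. Instability requires a flawless assembly, and whether one exists depends on whether a computation halts.

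### The scope of the results

The results concern pairwise stability, and they use two features of the model: non-substitutable agents appear on both sides, and a pair may have several contracts to choose from. That number is bounded by one very large constant. The substitutable agents in our counterexamples all have unit demand. We make no claim about many-to-one markets, markets without contracts, or coalitional stability.

### Related literature

Following Hatfield and Milgrom (2005), Hatfield and Kojima (2008) ask for a condition that is necessary and sufficient for guaranteed stability in many-to-one markets with contracts. Sufficient conditions weaker than substitutability are given by Hatfield and Kojima (2010), Hatfield and Kominers (2019), and Hatfield, Kominers and Westkamp (2021). Doğan and Erdil (2026) obtain a maximal-domain characterization when preferences are coherent across populations.

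For many-to-many markets, Klaus and Walzl (2009) study several stability notions under substitutability. Hatfield and Kominers (2017) show that substitutability is maximal for their coalitional notion when a pair may sign several contracts. Bando, Hirai and Zhang (2021) give weaker sufficient conditions for unitary markets. The closest work is Guiñazú et al. (2026), whose model and question we adopt.

Hardness results such as Ronn (1990) concern existence in one given market, which exhaustive search always decides. Our question ranges over all markets built from a given preference.

Several tools come from elsewhere. We use the description of stability by available and rejected contracts (Fleiner, 2003; Hatfield and Milgrom, 2005) and the simulation of Turing machines by tiles (Robinson, 1971). Encoding computations in local labeling constraints goes back to Naor and Stockmeyer (1995), and labelings that point to errors in such an encoding appear in Balliu, Brandt, Olivetti and Suomela (2018). Our second theorem is modeled on essential undecidability in logic (Tarski, Mostowski and Robinson, 1953).

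The paper proceeds as follows. Section 2 presents the model, and Section 3 contains the main results. Section 4 relates them to earlier domains, and Section 5 concludes. Appendix A builds the preferences, and Appendix B proves their properties.

## 2 Model and preliminaries

A *market* consists of finite sets of doctors $D$, hospitals $H$ and contracts $X$, together with a preference for each agent. Each contract involves one doctor and one hospital. For $Y\subseteq X$, let $Y_a$ be the contracts in $Y$ that involve agent $a$. A subset of $X_a$ is *feasible* if it has at most one contract with each partner; this is the *unitarity* condition. Agent $a$ has a strict preference over her feasible sets. For every $O\subseteq X$, feasible or not, $C_a(O)$ is her best feasible subset of $O_a$.

A set $A$ is *acceptable* to $a$ if $C_a(A)=A$. A contract $y\notin A$ is *desired at* an acceptable set $A$ if $y\in C_a(A\cup\{y\})$. Equivalently, some feasible subset of $A\cup\{y\}$ is preferred to $A$.

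A set $Y\subseteq X$ is a *(pairwise) stable allocation* if each $Y_a$ is acceptable to $a$ and no contract outside $Y$ is desired by both of its parties. A contract desired by both is said to *block*.

A preference is *substitutable* if $O_a\setminus C_a(O)$ is nondecreasing in $O$. It has *unit demand* if no acceptable set has more than one contract. When we give a preference as a list ending in $\emptyset$, the unlisted sets are ranked below $\emptyset$ in some fixed computable way.

A condition on preferences should apply across markets, regardless of names. Formally,

**Definition 1.** A **type** is a finite set of contracts, partitioned into *classes*, with a strict order on the sets that contain at most one contract from each class. An agent **has type** $P$ if her preference is obtained from $P$ by assigning the classes to distinct partners, possibly deleting some contracts, and possibly adding contracts that belong to no acceptable set.

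Deletion is allowed because a partner who refuses a contract has the same effect. Added contracts are never signed and never block. Removing them from the market changes neither the stable allocations nor the types of the agents, so we assume from now on that there are none.

A *domain* is a set of types. Let $\mathcal S$ be the domain of substitutable types, and let $\mathcal U\subseteq\mathcal S$ be the domain of unit-demand types.

**Definition 2.** A domain $\mathcal D$ is an **existence domain** if a stable allocation exists in every market in which each agent has a type in $\mathcal D$. It is **maximal** if no strictly larger domain is an existence domain. A type $P$ is **safe** if $\mathcal S\cup\{P\}$ is an existence domain.

Every existence domain lies in a maximal one: go through the countably many types and add each one whose addition preserves existence. Hence, a type is safe if and only if it belongs to some maximal domain containing $\mathcal S$.

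**Example 1.** The type $xy,\,x,\,\emptyset$ is not safe. Give it to a hospital $h$, and let the other preferences be
$$d_1: x',x,\emptyset,\qquad d_2: y,y',\emptyset,\qquad h': y',x',\emptyset .$$
If $h$ signs $xy$, then $x'$ blocks. If $h$ signs only $x$, then $y$ blocks. If $h$ signs nothing, then either $x$ blocks, or $d_1$ signs $x'$ and $y'$ blocks. ◇

Types are finite objects and can be given as inputs to an algorithm. A set is *decidable* if an algorithm tests membership in it, and *recursively enumerable* (r.e.) if an algorithm lists its members. A set is decidable if both it and its complement are r.e. As Example 1 illustrates, a single market certifies that a type is unsafe. Searching through all markets shows that the unsafe types form an r.e. set.

The *merger* of types $P^1,\dots,P^k$ on disjoint sets of contracts is the type that compares unions of their feasible sets lexicographically.

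**Lemma 1.** *Let $P$ be the merger of $P^1,\dots,P^k$, and let $\mathcal D$ be a domain. Then $\mathcal D\cup\{P\}$ is an existence domain if and only if $\mathcal D\cup\{P^1,\dots,P^k\}$ is.*

*Proof.* An agent of type $P^i$ also has type $P$, by deletion. Conversely, under $P$ choices are made component by component. Thus, a set is acceptable if and only if its components are, and a contract is desired if and only if it is desired in its component. Splitting each agent of type $P$ into $k$ agents therefore leaves the stable allocations unchanged. Each class goes to a single new agent, so the partners keep their types. □

## 3 Undecidability

Both theorems rest on one construction. It turns a halting computation of one kind into a reason to admit a preference, and a halting computation of another kind into a reason to exclude it. Formally,

**Proposition 1.** *Let $I_0,I_1\subseteq\{2,3,\dots\}$ be disjoint r.e. sets. There are an integer $m$, a type $P^*$ and a computable sequence of types $Q_2,Q_3,\dots$, all with classes of at most $m$ contracts, such that:*

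(a) *$P^*$ is safe.*

(b) *If $n\in I_0$ and $\mathcal D$ is an existence domain containing $\mathcal U\cup\{P^*\}$, then $\mathcal D\cup\{Q_n\}$ is an existence domain.*

(c) *If $n\in I_1$, there is a market with no stable allocation in which one hospital has type $Q_n$, every other agent has a type in $\mathcal U\cup\{P^*\}$, and each pair has at most $m$ contracts.*

*Proof.* See Appendices A and B. □

There are disjoint r.e. sets $I_0,I_1$ that are *recursively inseparable*: no decidable set contains $I_0$ and is disjoint from $I_1$ (Rogers, 1967, Chapter 7). We apply Proposition 1 to such a pair.

**Theorem 1.** *No algorithm decides whether a given type is safe. Moreover, there is a constant $m$ such that this remains true when types and markets have at most $m$ contracts for each pair.*

*Proof.* Let $P_n$ be the merger of $P^*$ and $Q_n$. If $n\in I_0$, then $P_n$ is safe by (a), (b) and Lemma 1. If $n\in I_1$, the market in (c) shows that $P_n$ is unsafe, and it respects the bound $m$. An algorithm for either version of the problem would separate $I_0$ from $I_1$. □

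**Corollary 1.**

(i) *The safe types do not form an r.e. set.*

(ii) *No computable function of an unsafe type bounds the number of contracts in the smallest market that shows it to be unsafe.*

(iii) *If ZFC set theory is consistent, some safe type cannot be proved safe in ZFC.*

*Proof.* The unsafe types are r.e., so (i) follows from Theorem 1. A bound as in (ii) would reduce safety to the inspection of finitely many markets. For (iii), ZFC can verify any finite counterexample. If it is consistent, the types that it proves safe are therefore safe. They form an r.e. set, and (i) applies. □

Theorem 1 concerns the union of the maximal domains containing $\mathcal S$. It leaves open that each safe type might lie in a maximal domain with a simple description. The next result excludes this.

**Theorem 2.** *There is a safe type $P^*$ such that no maximal domain containing $\mathcal S\cup\{P^*\}$ is recursively enumerable. In particular, none is decidable.*

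*Proof.* The type $P^*$ is safe by (a). Let $\mathcal D$ be a maximal domain containing $\mathcal S\cup\{P^*\}$. By (b) and maximality, $Q_n\in\mathcal D$ for $n\in I_0$. By (c), $Q_n\notin\mathcal D$ for $n\in I_1$. Hence, $\mathcal D$ is undecidable.

By maximality, $P\notin\mathcal D$ if and only if some market with types in $\mathcal D\cup\{P\}$ has no stable allocation. If $\mathcal D$ were r.e., a search for such markets would show that its complement is r.e. Then $\mathcal D$ would be decidable, a contradiction. □

### 3.1 Outline of the construction

The construction has three layers.

First, we give local rules for exchanging messages on a graph whose vertices are tiles. The rules can be met on every graph that does not contain the records of two computations, one showing $n\in I_0$ and the other $n\in I_1$. Since the sets are disjoint, they can always be met.

Second, we encode messages as terms of contracts. Two agents can settle on a term only if their rankings of the other terms are sufficiently opposed. Either this requirement makes them exchange messages faithfully, or it is slack enough to release both from the rules.

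Third, auxiliary contracts allow the rest of the market to force an agent to follow the rules, while leaving her the choice of how to do so. Brouwer's theorem shows that these contracts create no instability of their own.

The type $Q_n$ behaves like the boundary of a record showing $n\in I_0$. If that record exists, it can replace $Q_n$ in any market, which gives (b). If a record showing $n\in I_1$ exists, attaching it to $Q_n$ gives (c).

## 4 Positioning the Results within the Literature

### 4.1 Relationship to the Pseudo-Substitutable Domain

A type $P$ is *pseudo-substitutable* if there is a substitutable type $P'$ on the same contracts and classes with two properties. Every set acceptable under $P'$ is acceptable under $P$, and every contract desired at such a set under $P$ is also desired under $P'$. It follows that an allocation that is stable after replacing $P$ by $P'$ is stable in the original market (Guiñazú et al., 2026, Proposition 1).

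**Corollary 2.** *A type can be added to the pseudo-substitutable domain without losing existence if and only if it is safe. The pseudo-substitutable domain is not maximal.*

*Proof.* The replacement just described gives the first statement. Pseudo-substitutable types are therefore safe, and under maximality they would be the only safe types. But pseudo-substitutability is decidable, by trying all $P'$. This contradicts Theorem 1. □

Thus, Theorem 2 and Corollary 1 of Guiñazú et al. (2026) do not hold. Their argument seeks a market without stable allocations for a minimal sub-preference of the given preference. The inclusion of stable sets does not carry emptiness back to the original preference. Their existence theorem is unaffected.

### 4.2 Relationship to Other Conditions

Conditions such as bilateral substitutability and substitutable completability can be checked by a finite inspection of a preference. By Theorem 1, no condition of this sort characterizes safety. By Corollary 1(i), even an infinite list of such conditions, generated by an algorithm, either admits an unsafe type or misses a safe one.

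Substitutability is not a special starting point. Since the market in Proposition 1(c) uses only $\mathcal U$, the proof of Theorem 1 applies when $\mathcal S$ is replaced by any domain between $\mathcal U$ and the pseudo-substitutable domain.

## 5 Final Remarks

In unitary many-to-many markets with contracts, the preferences compatible with guaranteed pairwise stability have no effective characterization. One of them cannot be placed, together with the substitutable preferences, in any effectively described maximal domain.

We do not show that every maximal domain containing $\mathcal S$ is undecidable, since Theorem 2 covers only those containing $P^*$. We also leave open the smallest value of $m$ for which Theorem 1 holds, and whether it has a counterpart for coalitional stability.

## A Appendix: Construction of the types

### A.1 Tiles and messages

A *tile* has *ports* in a nonempty set of the directions $\uparrow,\downarrow,\leftarrow,\rightarrow$, and each port has a color. A *tableau* is a rectangular array of tiles in which every tile has ports exactly toward its neighbors, and facing ports have the same color. We use the standard simulation of Turing machines by tiles (Robinson, 1971; van Emde Boas, 1997) in the following form.

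**Fact.** *For each r.e. set $I\subseteq\{2,3,\dots\}$ there is a finite set of tiles, including a tile $\mathsf f$ with ports $\uparrow,\rightarrow$ and tiles $\mathsf m,\mathsf l$ with ports $\uparrow,\leftarrow,\rightarrow$, such that:*

(T1) *The color of a horizontal port determines which vertical ports the tile has, and vice versa.*

(T2) *A tableau with $\mathsf f$ in its lower left corner **spells** some $n\in I$: its bottom row begins with $\mathsf f\,\mathsf m^{n-2}\,\mathsf l$, and these three tiles occur nowhere else.*

(T3) *Every $n\in I$ is spelled by some tableau.*

To obtain this form, take a machine with a one-way infinite tape that halts on the input of length $n$ exactly when $n\in I$. The bottom row writes the input followed by blanks, and the colors between successive rows are successive configurations. The head cannot cross the sides, and the top row admits no head in a non-halting state. For (T1), record the required information in the colors.

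Take such tile sets for $I_0$ and $I_1$, with no colors in common. Call their distinguished tiles $\mathsf f_i,\mathsf m_i,\mathsf l_i$ for $i=0,1$. Give these six tiles one further, uncolored port in a fifth direction $*$. A *kind* is one of the tiles or the *relay*, which has two ports.

A *message* consists of a tile, a direction, an *own bit*, a *reported bit* for each of the five directions, and a *parity bit*. A *labeling* of a kind assigns to each port a message sent and a message received. A labeling of the relay is *valid* if each port sends what the other receives. A labeling of a tile $\tau$ is *valid* if the following hold.

(V1) The message sent at a port $\delta$ names $\tau$ and $\delta$. Its parity bit equals that of the message received there, and is called the parity of the port. All messages sent have the same own bit. In each of them, the bit reported for a port $\delta'$ of $\tau$ is the own bit of the message received at $\delta'$.

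(V2) Either an error is visible, or the *parity rule* holds: the sum of the parities of the ports is odd if $\tau=\mathsf f_1$ and even otherwise.

An *error is visible* in each of the following cases.

(E1) A port $\delta\neq *$ receives a message that does not name the opposite direction and a tile with a port of the same color in that direction.

(E2) $\tau$ is $\mathsf f_1$, $\mathsf m_1$ or $\mathsf l_1$, and the message received at $*$ does not name the direction $*$ and, respectively, the tile $\mathsf f_0$, $\mathsf m_0$ or $\mathsf l_0$.

(E3) The bit reported for $\delta$ in the message received at $\rightarrow$ differs from the bit reported for $\rightarrow$ in the message received at $\delta$. This test applies with $\delta={\uparrow}$ if $\tau$ has ports $\uparrow$ and $\rightarrow$, and with $\delta=*$ if $\tau\in\{\mathsf f_1,\mathsf m_1\}$.

A *network* is a finite graph in which each vertex has a kind and each end of an edge occupies its own port. A vertex is *closed* if all its ports are occupied.

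**Lemma 2.** *In every network, one can send a message in each direction along each edge so that every closed vertex has a valid labeling.*

*Proof.* Closed relays pass messages on unchanged. Replace each maximal path through closed relays by one edge, allowing loops and parallel edges. On a cycle consisting only of closed relays, send a constant message. Now consider one connected component.

Choose an own bit for each vertex and a parity bit for each edge. Let closed vertices send messages satisfying (V1). Let the other vertices send any messages with the chosen own and parity bits.

For any vertex $z$, we can choose the parity bits so that the parity rule holds at all closed vertices other than $z$. To do so, give bit 0 to the edges outside a spanning tree and work from the leaves toward $z$. Visible errors do not depend on parity bits. Hence, we are done if some vertex is not closed, or if some choice of own bits makes an error visible. We are also done if no vertex has tile $\mathsf f_1$, since all parity bits can then be 0.

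Suppose that none of these cases occurs. Write $v^\delta$ for the neighbor of $v$ at port $\delta$. By (E1), each colored port is joined to an opposite port of the same color. If $v$ has ports $\uparrow$ and $\rightarrow$, then $v^{\rightarrow\uparrow}$ and $v^{\uparrow\rightarrow}$ exist by (T1). They coincide, since otherwise giving them different own bits would produce (E3).

Let $v$ have tile $\mathsf f_1$. The map $w\mapsto w^{\rightarrow}$ is injective and $v$ has no port $\leftarrow$, so the path $v,v^{\rightarrow},v^{\rightarrow\rightarrow},\dots$ ends. The upward path from $v$ ends for the same reason. By (T1) and the commutation just shown, moving the horizontal path upward one step at a time produces the rows of a tableau. This tableau spells some $n\in I_1$.

By (E2), $v^*$ has tile $\mathsf f_0$. The same argument gives a tableau with corner $v^*$ that spells some $n'\in I_0$. For each of the first $n-1$ vertices $w$ in the bottom row of the first tableau, both $w^{\rightarrow *}$ and $w^{*\rightarrow}$ exist, and they coincide by (E3). Thus, the ports $*$ join the first $n$ vertices of the two bottom rows in order. By (E2), the $n$th tile of the second bottom row is $\mathsf l_0$. Hence $n=n'\in I_0\cap I_1$, a contradiction. □

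Let $(\tau_1,\dots,\tau_n)=(\mathsf f_0,\mathsf m_0,\dots,\mathsf m_0,\mathsf l_0)$. Messages $\mu_1,\dots,\mu_n$ are *coherent* if:

- each $\mu_i$ names $\tau_i$ and $*$;
- for $i<n$, the bit that $\mu_i$ reports for $\rightarrow$ is the own bit of $\mu_{i+1}$; and
- the sum of their parity bits is even.

The *network of a tableau* has a vertex for each cell and a relay between each two adjacent cells. If the tableau spells $n$, the only unoccupied ports are its $n$ ports $*$.

**Lemma 3.** *Consider the network of a tableau that spells $n$. Suppose that every vertex has a valid labeling and that each end of an edge receives what the other end sends.*

(i) *If the tiles are those of $I_0$, the messages sent at the ports $*$ are coherent.*

(ii) *If the tiles are those of $I_1$, the messages received at the ports $*$ are not coherent.*

*Proof.* By (V1), neither (E1) nor (E3) with $\delta={\uparrow}$ occurs in a tableau. In case (i), no other test applies, so the parity rule holds at every tile. Summing over the tiles counts each internal parity bit twice, so the parities of the ports $*$ have an even sum. The other requirements of coherence follow from (V1).

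In case (ii), suppose that the messages received are coherent. Then neither (E2) nor (E3) with $\delta=*$ occurs, so the parity rule again holds at every tile. Since $\mathsf f_1$ occurs exactly once, the parities of the ports $*$ have an odd sum. This contradicts coherence. □

### A.2 Terms of contracts as messages

Let $M$ be the finite set of messages, and let $\ell=|M|^2$. Fix $\phi:\{-\ell,\dots,\ell\}\to M$ such that each ordered pair of messages equals $(\phi(\lambda),\phi(-\lambda))$ for some $\lambda$. Fix an odd integer $k>(2\ell+1)(4\ell+1)$. The set of *terms* is
$$T=\{-\ell,\dots,\ell\}\times\{1,\dots,k\},\qquad m=|T|=2r+1 .$$
The *grade* of a term is its first coordinate. Each port has its own copy of $T$.

A *stance* consists of a linear order on $T$ and a *target* term, subject to one restriction. If the target has grade $\lambda$, the number of terms above it must be either $r+2\lambda$ or $r+2\lambda+1$. In the first case, the stance is *normal*; it *sends* $\phi(\lambda)$ and *receives* $\phi(-\lambda)$. In the second case, it is *evasive*. Since $r\ge2\ell+1$, every term is the target of stances of both sorts.

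A *link* between two ports is a nonempty partial bijection between their terms. Its pairs are its contracts. Two stances *agree* on a link if their targets form one of its contracts and none of its contracts lies above the target in both orders. A link is *loose* if two evasive stances agree on it, and *tight* otherwise. The *standard link* pairs every $(\lambda,i)$ with $(-\lambda,i)$.

**Lemma 4.**

(i) *If two stances agree on the standard link, both are normal, and each receives what the other sends.*

(ii) *On a tight link, any prescribed pair of messages can be exchanged by two normal stances that agree.*

*Proof.* (i) The targets have opposite grades. The numbers of terms above them therefore add up to $2r$ plus the number of evasive stances. There are only $2r$ other contracts, so both stances are normal.

(ii) Suppose that the link omits $o$ terms at each port, and fix one of its contracts. Let $0\le s,s'\le 2r$ with $s+s'\le2r+o$. We can put $s$ terms above this contract at one port and $s'$ at the other, with no contract above it at both. Indeed, use omitted terms first, and draw the rest disjointly from the other $2r-o$ contracts.

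If the contract has grades $\lambda$ and $\lambda'$, evasive stances require $s+s'=2r+2(\lambda+\lambda')+2$. Since the link is tight, it follows that $o\le4\ell+1$ and that $\lambda+\lambda'\ge0$ for every contract.

The grades in $T$ sum to zero, so the sum of $\lambda+\lambda'$ over all contracts is at most $2\ell o$. Hence, at most $2\ell o$ contracts have $\lambda+\lambda'>0$. Since $k>(2\ell+1)o$, for every $\lambda$ some contract has grades $\lambda$ and $-\lambda$. Normal stances with this target require $s+s'=2r$, so they can be chosen to agree. The claim follows from the choice of $\phi$. □

A *plan* for a kind assigns a stance to each port, in such a way that either some stance is evasive or the resulting labeling is valid. Every kind has at least two plans.

### A.3 The preferences

Fix a kind $\kappa$. The type $P_\kappa$ has one class for each port, consisting of its terms. It also has *auxiliary* contracts, each in a class of its own: two contracts $x,u$ and a set $B$. The set $B$ consists of a set $F$ of two contracts and of two *twins* for each pair $(\gamma,j)$, where $\gamma$ is a plan and $j\in\{0,\dots,5\}$ is a *level*.

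The *code* $c(\gamma,j)\subseteq B\setminus F$ consists of the twins of $(\gamma,j)$ and all twins of levels below $j$. A code determines its plan. We use three further facts:

- $c(\gamma,j)\subseteq c(\gamma',j')$ whenever $j<j'$;
- if a code $c'$ is not contained in a code $c$, then $|c'\setminus c|\ge2$;
- every code omits at least two twins.

The list $P_\kappa$ consists of sets $S\cup Z$, where $S$ is auxiliary and $Z$ has at most one term from each port. They are arranged in groups, from best to worst, as in the table. There is one group $2_c$ for each code $c$ and one group $6_S$ for each $S$. Among the groups $2_c$, and among the groups $6_S$, larger sets come first, with ties broken arbitrarily.

| Group | Auxiliary part $S$ | Auxiliary contracts desired |
|---|---|---|
| 1 | $B\cup\{x,u\}$ | none |
| $2_c$ | $c\cup F\cup\{x\}$ | none |
| | $c\cup\{x,u\}$ | none |
| | $c\cup\{x\}$ | $u$ |
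| 3 | $\{x,u\}$ | none |
| 4 | $\{x\}$ | $u$ |
| 5 | $B$ | $x$ |
| $6_S$ | any other proper subset of $B\cup\{u\}$ | all those outside $S$ |

Every $Z$ is allowed, with one exception. If $S=c\cup F\cup\{x\}$, then $Z$ may contain only targets of the plan of $c$. We call such a set, and an agent who holds it, *committed* to that plan.

Within a group, sets are compared first by $Z$, lexicographically across ports, with the absence of a term ranked last. In group $2_c$, terms are ranked by the stances of the plan of $c$. In all other groups, they are ranked by one fixed *default order*. Sets of group $2_c$ with the same $Z$ are ranked as in the table.

**Lemma 5.** *Every listed set is acceptable. At a listed set, the auxiliary contracts desired are those in the table. A term is desired if and only if no term is held at its port, or it lies above the term held there in the order of the group. If $y$ is desired at $A$, then $A\cup\{y\}$ contains a better listed set that is not committed.*

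*Proof.* A listed subset of a listed set belongs to the same group or a later one. Within a group, removing terms makes a set worse, and so does passing to the auxiliary part $c\cup\{x\}$. Hence, every listed set is acceptable.

Adding a term gives no access to an earlier group. It gives a better set in the same group exactly when it improves $Z$. In a group $2_c$, the better set can be taken with auxiliary part $c\cup\{x\}$.

Now add one auxiliary contract. From a group $2_c$ or group 3, every earlier group requires at least two more contracts of $B$. Within $2_c$, adding $F$ also requires two, so the only improvement is from $c\cup\{x\}$ to $c\cup\{x,u\}$. From group 4, only group 3 can be reached, by adding $u$. From group 5, all earlier groups require $x$, and adding $x$ gives access to group 4. From a group $6_S$, adding $x$ gives access to group 4. Adding a contract of $B\cup\{u\}$ gives access to group 5 or to a larger set of the last row. None of the improvements named is committed. □

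We define $P^*$ as the merger of the finitely many types $P_\kappa$.

To define $Q_n$, let $\widehat P_i$ be a separate copy of $P_{\tau_i}$ with the terms of all ports other than $*$ deleted, for $i=1,\dots,n$. List lexicographically all unions $A_1\cup\dots\cup A_n$ of their listed sets. Strike out a union if all three of the following hold:

- every $A_i$ is committed;
- the $n$ stances at the ports $*$ are normal;
- the messages that these stances send are not coherent.

The remaining list is $Q_n$. It is computable from $n$.

**Lemma 6.** *Every set listed in $Q_n$ is acceptable, and a contract is desired at it if and only if it is desired in its component.*

*Proof.* Both statements hold before any set is struck out. Striking out sets keeps the remaining ones acceptable and creates no new desires. It destroys none either. By Lemma 5, a desired contract gives access to a better set with an uncommitted component, and such a set is never struck out. □

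## B Appendix: Proof of Proposition 1

We begin with a fixed-point lemma. It allows two monotone signals to be copied, except that they may never both be passed on with a given value.

**Lemma 7.** *Consider finitely many Boolean variables, divided into single variables $\omega_e$ and pairs $(\alpha_v,\beta_v)$. Let $g_e,p_v,q_v$ be nondecreasing Boolean functions of all the variables, and let $\varepsilon_v\in\{0,1\}$. There is an assignment such that $\omega_e=g_e$ for every $e$ and, for every $v$,*
$$(\alpha_v,\beta_v)\ne(\varepsilon_v,\varepsilon_v),\qquad (\alpha_v,\beta_v)=(p_v,q_v)\ \text{ unless }\ (p_v,q_v)=(\varepsilon_v,\varepsilon_v).$$

*Proof.* Let the variables range over $[0,1]$. Write each given function with conjunctions, disjunctions and constants, and extend it continuously using minimum and maximum. These extensions commute with the rounding that sends numbers above $1/2$ to 1 and the rest to 0.

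Add variables $z_v\in[-1,1]$, with positive and negative parts $z_v^+$ and $z_v^-$. Consider the continuous map that replaces $\omega_e$ by $g_e$, replaces $z_v$ by the point of $[-1,1]$ nearest to $z_v+p_v-q_v$, and replaces $(\alpha_v,\beta_v)$ by
$$\big(\min\{p_v,z_v^+\},\ \min\{q_v,z_v^-\}\big)\quad\text{if }\varepsilon_v=1,$$
$$\big(\max\{p_v,1-z_v^-\},\ \max\{q_v,1-z_v^+\}\big)\quad\text{if }\varepsilon_v=0.$$
By Brouwer's theorem, this map has a fixed point. There, $p_v>q_v$ implies $z_v=1$, and $p_v<q_v$ implies $z_v=-1$. Round the fixed point. Then $\omega_e=g_e$ for every $e$.

Suppose that $\varepsilon_v=1$. One of $z_v^+,z_v^-$ is zero, so the rounded pair is not $(1,1)$. If $(p_v,q_v)$ rounds to $(0,0)$, so does the pair. If it rounds to $(1,0)$, then $z_v=1$ and the pair rounds to $(1,0)$. The case $(0,1)$ is symmetric. The argument for $\varepsilon_v=0$ is the same, with 0 and 1 exchanged. □

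### B.1 Proof of part (a)

By Lemma 1, it suffices to consider a market in which each agent is either substitutable or *special*, meaning that she has some type $P_\kappa$. If the contracts between two special agents are terms of a port for both, they form a link. All other ports are *unlinked*. Let $X^\circ$ be the set of contracts that belong to no link.

**Step 1: Plans.** Apply Lemma 2 to the network whose vertices are the special agents and whose edges are the tight links. On each tight link, choose agreeing normal stances that exchange the prescribed messages, using Lemma 4(ii). On each loose link, choose agreeing evasive stances.

At each unlinked port, choose an evasive stance with the following target.

- If the partner is substitutable and chooses a contract when offered exactly the contracts of this port, the target is that contract.
- If the partner is special, the port has just one contract, which is auxiliary for the partner. This contract is the target.
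- Otherwise, the target is arbitrary.

A closed vertex has a valid labeling, and every other vertex has an evasive stance. Thus, each special agent $v$ obtains a plan $\gamma_v$.

Let $V$ be any set of special agents. Modify $\gamma_v$ at each link to an agent $w\notin V$. There, use a fixed evasive stance whose target is $w$'s best contract of the link under the default order. The result is again a plan, $\gamma_v^V$. Let $j_v^V$ be the number of links from $v$ to members of $V$, and put
$$c_v^V=c(\gamma_v^V,j_v^V).$$
When $V$ grows, either the plan and the level stay the same, or the level rises. Hence, $c_v^V$ is nondecreasing in $V$. It depends only on the members of $V$ on the side opposite to $v$.

**Step 2: Available and rejected contracts.** For each agent $a$, let a set $O_a\subseteq X_a^\circ$ of *available* contracts be described by one Boolean variable per contract. Give each special agent $v$ two further variables $\alpha_v,\beta_v$. Let $p_v=1$ if and only if $B\cup\{u\}\subseteq O_v$, and let $q_v=1$ if and only if $x\in O_v$. Put
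$$V=\{v:\alpha_v=q_v=1\}.$$

Define the set $R_a\subseteq O_a$ of *rejected* contracts as follows. If $a$ is substitutable, $R_a=O_a\setminus C_a(O_a)$. If $v$ is special, $R_v$ consists of the available contracts among:

- $u$, if $\alpha_v=1$;
- all of $B$, if $\beta_v=1$;
- $B\setminus(c_v^V\cup F)$, if $v\in V$.

Each $R_a$ is nondecreasing in the variables of $a$'s side and nonincreasing in those of the other side. We seek an assignment such that:

(1) A contract of $X^\circ$ is available to one party if and only if the other does not reject it.

(2) For every special $v$, $(\alpha_v,\beta_v)\neq(1,1)$, and $(\alpha_v,\beta_v)=(p_v,q_v)$ unless $p_v=q_v=1$.

Complement all the doctors' variables, together with the functions that determine them. All functions in (1) and (2) then become nondecreasing. Lemma 7, with $\varepsilon_v=1$ for hospitals and $\varepsilon_v=0$ for doctors, gives the required assignment.

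**Step 3: The allocation.** Let $Y$ contain the contracts of $X^\circ$ that are available to both parties, and one contract from each link. On a link, take the common target if both parties are in $V$. Otherwise, choose a party outside $V$ and take her best contract of the link under the default order.

By (1), $Y_a\cap X^\circ=O_a\setminus R_a$, and every unsigned contract of $X^\circ$ is rejected by some party. We claim that each $Y_a$ is acceptable and that $a$ desires no contract of $R_a$. If $a$ is substitutable, this holds because $Y_a=C_a(O_a)$.

Let $v$ be special. She never rejects a term, so all contracts of an unlinked port are available to her partner. A substitutable partner who chooses one of them also chooses it when offered only those contracts. Thus, at an unlinked port, $v$ holds the target or nothing. If $v\in V$, she also holds the target of $\gamma_v^V$ on each link. By (2), her auxiliary contracts fall into one of five cases.

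| Case | Auxiliary part of $Y_v$ | $R_v$ |
|---|---|---|
| $p_v=q_v=0$ | a proper subset of $B\cup\{u\}$ | empty |
| $p_v=1,\ q_v=0$ | $B$ | $\{u\}$ |
| $q_v=\beta_v=1$ | $\{x\}$ or $\{x,u\}$ | a subset of $B$ |
| $p_v=q_v=1,\ \alpha_v=\beta_v=0$ | $B\cup\{x,u\}$ | empty |
| $p_v=q_v=\alpha_v=1$ | $c_v^V\cup F\cup\{x\}$ | a subset of $B\cup\{u\}$ |

In each case, $Y_v$ is listed, and Lemma 5 shows that no contract of $R_v$ is desired. This proves the claim, so no contract of $X^\circ$ blocks.

The last case occurs exactly when $v\in V$. In the other cases, $v$ ranks terms by the default order. Now consider a link. If both parties are in $V$, their stances agree, so none of its contracts blocks. Otherwise, one party holds her best contract of the link and desires no other. Therefore, $Y$ is stable. □

### B.2 Proof of parts (b) and (c)

Let $v$ be an agent of type $P_\kappa$ with all her auxiliary contracts, or such a component of an agent of type $Q_n$. An *enforcer* for $v$ consists of the following new unit-demand agents. Each $b\in B$ has a partner with preference $b,\emptyset$. The partners for $u$ and $x$, and one further agent $e$ on $v$'s side, have preferences
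$$d_u: u,y,\emptyset,\qquad d_x: y',x,\emptyset,\qquad e: y,y',\emptyset .$$
Here $y$ is a contract between $e$ and $d_u$, and $y'$ is a contract between $e$ and $d_x$.

**Lemma 8.** *In every stable allocation:*

(i) *An agent or component with an enforcer is committed.*

(ii) *If two committed agents or components are joined by the standard link, their stances there are normal, and each receives what the other sends.*

*Proof.* By Lemma 6, components of $Q_n$ have the desires described in Lemma 5.

(i) Each contract of $B\cup\{u\}$ is the partner's first choice, so $v$ desires none of them. If $u$ is signed, then $y$ is not. Hence $y'$ is signed, since otherwise it blocks, and so $x$ is not signed. If $u$ is not signed, then $y$ is signed, since otherwise it blocks. Hence $y'$ is not signed, and $d_x$ holds or desires $x$.

Thus, $v$ does not hold both $x$ and $u$, and she does not desire $x$ unless she holds $u$. In the table of Appendix A.3, only the committed sets meet all these requirements.

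(ii) Some contract of the link is signed, since otherwise both parties desire all of them. It is the target of both stances. No contract lies above it in both orders, since such a contract would block. Hence, the stances agree, and Lemma 4(i) applies. □

To *realize* the network of a tableau, take an agent of type $P_\kappa$ for each vertex of kind $\kappa$ and a standard link for each edge. Put the tiles on one side of the market and the relays on the other. All these agents have type $P^*$.

*Proof of (b).* Let $n\in I_0$, and fix a tableau that spells $n$ with the tiles of $I_0$. Consider a market with types in $\mathcal D\cup\{Q_n\}$. Replace each agent $a$ of type $Q_n$ by a separate realization of the network of this tableau, with the tiles on $a$'s side.

Let $v_1,\dots,v_n$ be the agents that have a port $*$. Agent $v_i$ takes over the contracts of $a$ that belong to $\widehat P_i$, as her own auxiliary contracts and terms at $*$. Every other agent of the realization receives an enforcer. Each class of $a$ passes to a single agent, so the partners of $a$ keep their types. All agents of the new market have types in $\mathcal D$, so it has a stable allocation $Y$.

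Let $A_i$ consist of the contracts of $\widehat P_i$ that $v_i$ signs in $Y$. This set is listed in $\widehat P_i$. By Lemma 5, the contracts of $\widehat P_i$ desired at $A_i$ are exactly those that $v_i$ desires.

We claim that $A_1\cup\dots\cup A_n$ was not struck out of $Q_n$. Suppose that all $A_i$ are committed and that their stances at $*$ are normal. By Lemma 8, every agent of the realization is committed, all stances are normal, and messages match along the edges. By the definition of a plan, all labelings are valid. Lemma 3(i) then shows that the messages sent at $*$ are coherent, which proves the claim.

By Lemma 6, the union is acceptable to $a$, and she desires an original contract only if the corresponding $v_i$ does. Hence, the restriction of $Y$ to the original contracts is stable in the original market. □

*Proof of (c).* Let $n\in I_1$, and fix a tableau that spells $n$ with the tiles of $I_1$. Realize its network with the tiles as doctors. Add one hospital of type $Q_n$, and join the port $*$ of her $i$th component to the $i$th port $*$ of the tableau by the standard link. Give an enforcer to each of her components and to every agent of the realization. Each pair has at most $m$ contracts.

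Suppose that this market has a stable allocation. By Lemma 8, all these agents and components are committed, all stances on links are normal, and messages match. The hospital's set is acceptable, so it was not struck out, and the messages that she sends are coherent. On the other hand, every vertex of the network has a valid labeling. By Lemma 3(ii), the messages received at the ports $*$ are not coherent. This contradiction completes the proof. □
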